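# The Price of Unknown Dynamics in Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An imitation learner has two resources: expert demonstrations, and its own reward-free episodes in the environment. With $S$ states, $A$ actions, horizon $H$ and $N$ demonstrations of a deterministic expert, the imitation gap is of order $SH^2/N$ without interaction. It falls to $SH^{3/2}/N$ when the dynamics are known. However, the amount of interaction needed for this improvement has not been determined.

In this paper, we show that with $K$ episodes and $N\ge SH$ the minimax gap is, up to logarithmic factors,
$$\frac{SH^{3/2}}{N}+\frac{SH^2}{N}\min\Big\{1,\sqrt{\frac{AN}{K}}\Big\}.$$
For stochastic experts the first term becomes $H\min\{1,\sqrt{SA/N}\}$ and the second is unchanged. In particular, imitating a deterministic expert to accuracy $\varepsilon$ from the optimal number of demonstrations takes $\tilde\Theta(SAH^{5/2}/\varepsilon)$ episodes. The best previous bound was $\tilde O(S^2AH^3/\varepsilon^2)$. Our learner solves a sequence of linear programs.

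## 1 Introduction

Behavior cloning is the simplest way to learn from demonstrations, but its errors compound (Ross and Bagnell, 2010). When the learner meets a state that is missing from the data, it does not know which action leads back to the expert's path. Without access to the environment, no method improves on a gap of $SH^2/N$. Exact knowledge of the dynamics reduces the gap to $SH^{3/2}/N$ (Rajaraman et al., 2020). In practice the dynamics have to be learned by acting, as in adversarial imitation (Ho and Ermon, 2016). How many episodes does this take, and how many demonstrations can they replace?

The usual approach is to learn a model that evaluates every policy accurately, and then imitate inside the model. In this way Xu et al. (2023) reach accuracy $\varepsilon$ with $\tilde O(SH^{3/2}/\varepsilon)$ demonstrations and $\tilde O(S^2AH^3/\varepsilon^2)$ episodes. The factors $S^2$ and $1/\varepsilon^2$ are unavoidable for such a model (Jin et al., 2020). We show that imitation needs neither.

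We first use a training set to fix the learner's behavior wherever the expert has been observed. The part of an episode that precedes the first unobserved state is then common to all candidate policies. We estimate the remaining part of the expert's occupancy on a validation set, and use the episodes only to match this residual.

The main difficulty is to explore and match without fitting the noise in the learned model. We restrict the learner to sparse policies that send little probability through each unobserved state. All such policies can be evaluated at once (see Lemma 2), and one of them nearly reproduces the expert (see Theorem 1). The resulting cost of unknown dynamics is
$$\mathcal I(N,K)\triangleq\frac{SH^2}{N}\min\Big\{1,\sqrt{\frac{AN}{K}}\Big\},$$
for both deterministic and stochastic experts (see Theorems 2 and 3). The minimum is read as $1$ when $K=0$. We prove matching lower bounds for all $K$ and all $N\ge SH$ (see Theorem 4), which is the range where the guarantee of behavior cloning is nontrivial.

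For a deterministic expert there are thus three regimes, up to logarithms. Fewer than $A$ episodes per demonstration do not improve on behavior cloning. Between $A$ and $AH$ episodes per demonstration, the gap decreases as $K^{-1/2}$. Beyond that, interaction is as good as knowing the dynamics.

## 2 Related Work

Earlier work falls into three groups.

**The Two Extremes.** Rajaraman et al. (2020) settle the case $K=0$. For known dynamics they introduce Mimic-MD, which copies the expert on one half of the data and uses the other half to estimate what happens after an unseen state. We use their residual estimator. Swamy et al. (2022) develop it further under the name replay estimation. Rajaraman et al. (2021) prove a lower bound of order $H^{3/2}/N$ with known dynamics and three states. Part (b) of our Theorem 4 uses parallel copies of their construction.

**Imitation with Interaction.** Matching the expert for all rewards at once goes back to Abbeel and Ng (2004). Shani et al. (2022) handle unknown dynamics with an error of order $K^{-1/2}$ that does not decrease with $N$. The closest work is MB-TAIL (Xu et al., 2023), which combines the Mimic-MD estimator with reward-free exploration. Its interaction error is $\tilde O(\sqrt{S^2AH^3/K})$, and ours is smaller by a factor of $\sqrt{N/H}$. Zhou et al. (2026) study fast rates for regularized adversarial imitation, whereas our criterion is unregularized. We know of no earlier matching bounds in both $N$ and $K$ for this problem.

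**Exploration and Uniform Evaluation.** Seeking out poorly sampled actions is the principle of Kearns and Singh (2002) and Brafman and Tennenholtz (2002). Ménard et al. (2021) use bonuses inversely proportional to the counts. Yin et al. (2021) evaluate policies uniformly through a martingale and a union bound, and Zhang et al. (2024) handle adaptive sampling by a union bound over count profiles. We use all four ideas. What is new is the capacity constraint, together with the proof that the expert survives it in the learned model.

## 3 Preliminaries

We begin with the model and the error criterion.

**Definition 1 (Sites and Occupancy).** An environment has a state set $\mathcal S$ of size $S$, an action set $\mathcal A=\{1,\dots,A\}$, an initial distribution, and transitions $P_t(\cdot\mid s,a)$ for $t<H$. A *site* is a pair $u=(t,s)$ with $t\le H$. The set $\mathcal U$ of sites has size $m\triangleq SH$. For a policy $\pi$, let $d^\pi(u)$ be the probability of visiting $u$, and $d^\pi(u,a)$ the probability of visiting $u$ and playing $a$.

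**Definition 2 (Imitation Gap).** The expert $\pi^*$ is a Markov policy with occupancy $d^*$. For a reward $r:\mathcal U\times\mathcal A\to[0,1]$, let $J_r(\pi)=\sum_{u,a}d^\pi(u,a)r(u,a)$. The imitation gap is
$$\mathrm{Gap}(\pi)\triangleq\max_r\,[J_r(\pi^*)-J_r(\pi)]=\sum_{u,a}\big(d^*(u,a)-d^\pi(u,a)\big)_+ .$$

**Definition 3 (Learner).** An $(N,K)$-learner receives $N$ independent expert trajectories. It then plays $K$ episodes from the initial distribution, choosing actions adaptively, and outputs a policy. It does not know the dynamics, observes no rewards and cannot query the expert.

For $f,g\in\mathbb R^{\mathcal U}$, write $f(B)=\sum_{u\in B}f(u)$ and
$$D(f,g)\triangleq\sum_u(f(u)-g(u))_+=\max_{B\subseteq\mathcal U}\,[f(B)-g(B)].$$
This quantity satisfies the triangle inequality, and $D(f,g)+D(g,f)=\|f-g\|_1$. We fix $\delta\in(0,1/2)$ and put $L\triangleq\log(2mA(K+1)/\delta)>1$. The letters $c$ and $C$ denote positive universal constants.

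**Definition 4 (Nodes and Residual Occupancy).** Fix a set $X\subseteq\mathcal U$ of *nodes*. Call the other sites *frozen*, and fix an action distribution at each of them. A Markov policy is *faithful* if it uses these distributions at all frozen sites. Its *residual occupancy* $z^\pi(u)$ is the probability of visiting $u$ at or after the first node of the episode.

All faithful policies behave alike before the first node. Hence $d^\pi=f+z^\pi$, where $f$ does not depend on $\pi$.

**Assumption 1 (Rare Nodes).** For a known $p\in(0,1]$, some faithful policy $\pi^\circ$ visits each node with probability at most $p$. We write $d^\circ$ and $z^\circ$ for its occupancy and residual occupancy.

This assumption does not restrict the environment. We will choose $X$ from the demonstrations so that it holds with $p=O(L/N)$.

**Lemma 1 (Reduction to the Residual).** *Under Assumption 1, every faithful policy $\pi$ satisfies $D(z^\circ,z^\pi)\le Hmp$ and*
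$$\mathrm{Gap}(\pi)\le D(z^\circ,z^\pi)+\|d^*-d^\circ\|_1+\sum_u d^*(u)\,\mathrm{TV}\big(\pi^*(\cdot\mid u),\pi(\cdot\mid u)\big),$$
*where the norm is taken over sites.*

## 4 Learning

This section shows a) how to evaluate sparse policies from few episodes, b) how to match a given residual occupancy, and c) how to obtain the nodes and the target from demonstrations. All proofs are in Appendix A.

In Sections 4.1 and 4.2 we suppose that Assumption 1 holds and that $pK\ge 9A$. We set
$$K_0=\lfloor K/2\rfloor,\qquad \beta=\sqrt{pK/A},\qquad \eta=m\sqrt{pA/K}.$$

### 4.1 Evaluating Sparse Policies

We treat a whole passage through frozen sites as a single transition.

**Definition 5 (Excursions).** A *pair* is an element $e=(x,a)$ of $X\times\mathcal A$. Play $a$ at $x$, and follow the frozen distributions until the next node or the end of the episode. The *excursion* from $e$ is the indicator vector of the sites visited after $x$, including that next node. The *entry vector* of an episode is the indicator of its first node, or zero if it meets no node. Their means are denoted by $\bar\omega_e$ and $\bar\omega_0$.

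Let $\hat\omega_0$ be the average of $K_0$ independent entry vectors. Attach to each pair an independent list of $K$ independent excursions, whose $j$-th element is observed the $j$-th time the learner plays that pair. By the Markov property, this describes the interaction exactly. For a count vector $n\in\{0,\dots,K\}^{X\times\mathcal A}$, let $\hat\omega_e$ be the average of the first $n_e$ elements of the list, and put
$$b_e=\min\{1,\beta/n_e\}.$$
If $n_e=0$, we set $b_e=1$ and $\hat\omega_e=0$.

**Definition 6 (Stopped Process).** A *partial policy* $\sigma$ consists of numbers $\sigma_e\ge0$ with $\sum_a\sigma_{x,a}\le1$ at each node $x$. Given $n$, its stopped process begins by drawing an entry vector, and ends if this vector is zero. At a node $x$ it proceeds as follows.

1. It chooses $e=(x,a)$ with probability $\sigma_e$, and *quits* with the remaining probability.
2. Having chosen $e$, it *escapes* with probability $b_e$.
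3. Otherwise it draws an excursion from $e$ and visits its sites. It continues if the excursion contains a node.

Quitting and escaping both end the process. Let $z_\sigma(u)$, $U_\sigma$ and $Q_\sigma$ be the probabilities of visiting $u$, escaping and quitting. Let $\hat z_\sigma$, $\hat U_\sigma$ and $\hat Q_\sigma$ be the same quantities when entry vectors and excursions are drawn uniformly from the observed samples.

The *completion* of $\sigma$ is the faithful policy that plays action $1$ in place of quitting. The stopped process is an initial part of the completion's path from its first node. So the residual occupancy of the completion is at least $z_\sigma$ at every site.

The empirical process has a linear description. For $y\in\mathbb R_{\ge0}^{X\times\mathcal A}$, let
$$\hat z(y)=\hat\omega_0+\sum_e(1-b_e)y_e\hat\omega_e,\qquad \hat U(y)=\sum_e b_ey_e,$$
and define the polytope
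$$\mathcal Y_n=\Big\{y\ge0:\ \sum_a y_{x,a}\le\min\{2p,\ \hat z(y)(x)\}\ \text{ for all }x\in X\Big\}.$$
A point $y\in\mathcal Y_n$ defines the partial policy $\sigma_{x,a}=y_{x,a}/\hat z(y)(x)$, with $0/0=0$. Induction on time gives $\hat z_\sigma=\hat z(y)$ and $\hat U_\sigma=\hat U(y)$.

The sums $\sum_ay_{x,a}$, the vector $\hat z(y)-\hat\omega_0$ and the number $\hat U(y)$ are at most $2m+1$ linear functions of $y$. By Carathéodory's theorem for cones, Gaussian elimination finds a nonnegative vector with the same values and at most $3m$ nonzero entries. This vector is again in $\mathcal Y_n$. We call this operation *sparsifying* $y$.

Call $\sigma$ *admissible for $n$* if it has at most $3m$ nonzero entries and $\hat z_\sigma(x)\sum_a\sigma_{x,a}\le 2p$ at every node.

**Lemma 2 (Uniform Evaluation).** *With probability at least $1-\delta$, for every count vector $n$ and every $\sigma$ admissible for $n$,*
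$$\max\Big\{|\hat U_\sigma-U_\sigma|,\ |\hat Q_\sigma-Q_\sigma|,\ \frac1H\max_{B\subseteq\mathcal U}|\hat z_\sigma(B)-z_\sigma(B)|\Big\}\le\frac{\hat U_\sigma}{4}+14L\eta .$$

**Remark:** The lemma does not require any transition distribution to be accurate in total variation. Sparsity limits the logarithm of the union bound to $O(mL)$, and the capacity contributes a factor $p$ to the variance.

### 4.2 Matching the Residual

Given a target $\tilde z\in\mathbb R^{\mathcal U}$, the matching procedure has three steps.

1. **Entry.** Run any faithful policy for $K_0$ episodes and compute $\hat\omega_0$. Discard their excursions.
2. **Exploration.** For $k=1,\dots,K_0$, let $n^k$ be the current counts. Maximize $\hat U(y)$ over $\mathcal Y_{n^k}$, and call the maximum $\hat U_k$. Sparsify the maximizer to obtain a partial policy $\sigma^k$. Run its completion for one episode, and record all excursions.
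3. **Matching.** Take $n=n^k$ for an index $k$ with the smallest $\hat U_k$. Minimize $D(\tilde z,\hat z(y))$ over $\mathcal Y_n$. Sparsify the minimizer, and output the completion $\hat\pi$ of its partial policy.

The procedure uses at most $K$ episodes. It solves $K_0+1$ linear programs, each with $O(SAH)$ variables and constraints.

**Theorem 1 (Residual Matching).** *Suppose that Assumption 1 holds and $pK\ge9A$. With probability at least $1-2\delta$, simultaneously for all targets $\tilde z$,*
$$D(z^\circ,z^{\hat\pi})\le\|\tilde z-z^\circ\|_1+162\,LHm\sqrt{pA/K}.$$

When $pK<9A$, we skip the procedure and output any faithful policy. Lemma 1 then gives
$$D(z^\circ,z^{\hat\pi})\le Hmp\le 3Hm\sqrt{pA/K}.\tag{1}$$

### 4.3 Deterministic Experts

Split the demonstrations into a training set of size $N_1=\lceil N/2\rceil$ and a validation set. Freeze every site visited in the training set at its recorded action, and put $p=\min\{1,L/N_1\}$. Let $\tilde z(u)$ be the fraction of validation trajectories that visit $u$ at or after their first node. Then run the matching procedure.

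**Theorem 2 (Deterministic Experts).** *For every environment and deterministic expert, and all $N\ge1$ and $K\ge0$, with probability at least $1-4\delta$,*
$$\mathrm{Gap}(\hat\pi)\le CL^{3/2}\Big(\frac{SH^{3/2}}N+\mathcal I(N,K)\Big).$$

**Remark:** For $K\ge AN$ we can write $\mathcal I(N,K)=H\sqrt{SH/N}\sqrt{SAH/K}$. The error is a product of one factor controlled by demonstrations and one controlled by episodes. This is why both budgets can be proportional to $1/\varepsilon$.

### 4.4 Stochastic Experts

A stochastic expert cannot be copied exactly, so we freeze only frequently visited sites. Take three disjoint sets of $N'=\lfloor N/3\rfloor$ demonstrations.

1. Let $c_u$ be the number of visits to $u$ in the first set. Freeze $u$ if $c_u\ge3000L$.
2. At a frozen site $u$, use the empirical distribution of the first $k_u=\lfloor c_u/8\rfloor$ actions recorded there in the second set. If there are too few, use any distribution.
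3. Let $\tilde d$ be the site frequencies in the third set.

Put $p=\min\{1,8000L/N'\}$. Run the matching procedure with target $\tilde z=\tilde d-\tilde f$. Here $\tilde f(u)$ is the fraction of the $K_0$ entry episodes that visit $u$ before meeting any node.

**Theorem 3 (Stochastic Experts).** *For every environment and Markov expert, and all $N\ge1$ and $K\ge0$, with probability at least $1-8\delta$,*
$$\mathrm{Gap}(\hat\pi)\le CL^{3/2}\Big(H\sqrt{\frac{SA}N}+\mathcal I(N,K)\Big).$$

## 5 Lower Bounds

Every term in Theorems 2 and 3 is necessary.

**Theorem 4 (Lower Bounds).** *Let $S\ge4$, $A\ge2$, $H\ge2$, $N\ge SH$ and $K\ge0$. For every $(N,K)$-learner and each statement below, there is an instance on which the inequality holds with probability at least $1/200$.*

*(a) $J_r(\pi^*)-J_r(\hat\pi)\ge c\,\mathcal I(N,K)$. Here $r$ is a fixed reward known to the learner, and the expert is deterministic and optimal for $r$.*

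*(b) $\mathrm{Gap}(\hat\pi)\ge c\,SH^{3/2}/N$. Here the expert is deterministic and the dynamics are known.*

*(c) $\mathrm{Gap}(\hat\pi)\ge cH\min\{1,\sqrt{SA/N}\}$. Here the expert is stochastic and the dynamics are known.*

**Remark:** For $K\le AHN$, the term $\mathcal I(N,K)$ dominates in Theorem 2. In that range, part (a) shows that the same rate is minimax for a single reward, even when the expert is optimal.

**Corollary 1 (The Trade-off).** *Consider deterministic experts, with $S,A,H$ as in Theorem 4, accuracy $\varepsilon\le c\sqrt H$, and a fixed failure probability below $1/200$. Up to logarithmic factors, accuracy $\varepsilon$ is achievable if and only if*
$$N\gtrsim\frac{SH^2}{\varepsilon},\qquad\text{or}\qquad N\gtrsim\frac{SH^{3/2}}{\varepsilon}\ \text{ and }\ NK\gtrsim\frac{S^2AH^4}{\varepsilon^2}.$$
*At the smallest order of $N$, the second condition reads $K\gtrsim SAH^{5/2}/\varepsilon$.*

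For stochastic experts, Theorem 3 gives accuracy $\varepsilon$ with $\tilde O(SAH^2/\varepsilon^2)$ demonstrations and $\tilde O(SH^2)$ episodes. This number of episodes depends on $A$ and $\varepsilon$ only through logarithms.

## 6 Conclusion

We determined the minimax imitation gap, up to logarithms, for every interaction budget and all $N\ge SH$. The cost of unknown dynamics is the same for deterministic and stochastic experts, and it decreases with both resources.

Two cases lie outside our matching bounds. For $N<SH$, the upper bounds hold but may not be tight. For a single fixed reward, the terms that remain at $K=\infty$ may be smaller than for the worst-case gap.

## Broader Impact

This work is theoretical. It indicates when additional trials in an environment can substitute for expert time. Our exploration step deliberately tries unfamiliar actions, and the analysis does not account for their safety.

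## A Proofs

We use Bernstein's inequality in martingale form (Freedman, 1975). Suppose martingale differences are bounded in absolute value by $b$, and their conditional variances sum to at most $V$. Then their sum exceeds $\sqrt{2V\ell}+b\ell$ in absolute value with probability at most $2e^{-\ell}$.

One consequence is needed several times. Let $\phi$ be the indicator vector of a random set of sites, with at most one site per time, which is nonempty with probability at most $\nu$. With probability at least $1-\delta$, the average $\hat\phi$ of $j$ independent copies satisfies
$$\|\hat\phi-\mathbb E\phi\|_1\le CH\big(\sqrt{\nu SL/j}+SL/j\big).\tag{2}$$
To see this, apply Bernstein's inequality with $\ell=2SL$ to each of the $2^S$ sets of sites at each time. For $\nu=1$, Hoeffding's inequality gives (2) without its last term.

### A.1 The Proof of Lemma 1

An episode of $\pi^\circ$ meets a node with probability at most $mp$. Hence $D(z^\circ,z^\pi)\le\|z^\circ\|_1\le Hmp$.

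For the second claim, write
$$d^*(u,a)-d^\pi(u,a)=\big(d^*(u)-d^\pi(u)\big)\pi(a\mid u)+d^*(u)\big(\pi^*(a\mid u)-\pi(a\mid u)\big).$$
Take positive parts and sum. The second term gives the total variation sum. The first gives $D(d^*,d^\pi)\le\|d^*-d^\circ\|_1+D(d^\circ,d^\pi)$, and $d^\circ-d^\pi=z^\circ-z^\pi$. ∎

### A.2 The Proof of Lemma 2

Since $pK\ge9A$ and $p\le1$, we have $\beta\ge3$ and $K_0\ge K/3$. Also
$$mp/\beta=\beta mA/K=\eta .$$
Put $\lambda=\beta/p$. Then $\lambda=K/\sqrt{ApK}\le K/3\le K_0$.

**An identity for the error.** Fix $n$ and a partial policy $\sigma$, not necessarily admissible. Let $g\in\mathbb R^{\mathcal U}$ be one of the following $2^m+2$ vectors:

- $g(x)=\sum_a\sigma_{x,a}b_{x,a}$ on nodes, and zero elsewhere;
- $g(x)=1-\sum_a\sigma_{x,a}$ on nodes, and zero elsewhere;
- $g=\mathbf 1_B/H$ for some $B\subseteq\mathcal U$.

Then $\langle g,z_\sigma\rangle$ equals $U_\sigma$, $Q_\sigma$ or $z_\sigma(B)/H$ respectively. The same holds with hats.

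Define $v=g$ on frozen sites. On nodes, define $v$ backward in time by
$$v(x)=g(x)+\sum_a\sigma_{x,a}(1-b_{x,a})\langle\bar\omega_{x,a},v\rangle .$$
The vector $v$ does not depend on the samples. For every possible excursion or entry vector $\omega$, we have $\langle\omega,v\rangle\in[0,1]$. In the first two cases, $v(x)$ is a probability and $\omega$ contains at most one node. In the third case, $H\langle\omega,v\rangle$ is an expected number of visits to $B$, with at most one visit per time.

For $e=(x,a)$, let $w_e=\hat z_\sigma(x)\sigma_e(1-b_e)$. Then $\hat z_\sigma=\hat\omega_0+\sum_ew_e\hat\omega_e$, and the definition of $v$ gives
$$\langle g,\hat z_\sigma\rangle=\langle v,\hat z_\sigma\rangle-\sum_ew_e\langle\bar\omega_e,v\rangle .$$
The same computation for the true process gives $\langle g,z_\sigma\rangle=\langle\bar\omega_0,v\rangle$. Therefore
$$\langle g,\hat z_\sigma-z_\sigma\rangle=\langle\hat\omega_0-\bar\omega_0,v\rangle+\sum_ew_e\langle\hat\omega_e-\bar\omega_e,v\rangle .\tag{3}$$
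Only pairs with $n_e>\beta$ contribute to the sum.

**Concentration for fixed $n$, $\sigma$ and $g$.** Reveal the entry vectors first, and then the lists in the time order of their nodes. Each $w_e$ is determined before the list of $e$ is revealed. By Hoeffding's lemma, the conditional moment generating function of the $e$-th term of (3) at $\pm\lambda$ is at most $\exp(\lambda^2w_e^2/(8n_e))$.

An entry vector is nonzero with probability at most $mp$, so its inner product with $v$ has variance at most $mp$. We use $\lambda\le K_0$ and $e^s\le1+s+s^2$ for $|s|\le1$. These bound the moment generating function of the first term of (3) at $\pm\lambda$ by $\exp(\lambda^2mp/K_0)$.

Apply Markov's inequality to the two resulting exponential supermartingales. With probability at least $1-2e^{-9mL}$,
$$|\langle g,\hat z_\sigma-z_\sigma\rangle|\le\frac\lambda8\sum_{e:\,n_e>\beta}\frac{w_e^2}{n_e}+\frac{\lambda mp}{K_0}+\frac{9mL}\lambda .\tag{4}$$

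**The union bound.** Consider partial policies with at most $3m$ nonzero entries, all multiples of $1/K$. Both sides of (4) depend on $n$ only through its entries on the support of $\sigma$. The policy and these counts can be listed as $3m$ triples, each consisting of a pair, a probability and a count. There are at most $(mA(K+1)^2)^{3m}\le e^{6mL}$ such lists.

Moreover, $2(2^m+2)e^{-3mL}\le\delta$. So with probability at least $1-\delta$, (4) holds for all these policies, all $n$ and all $g$.

**Rounding.** On this event, let $\sigma$ be admissible for $n$. Round its entries down to multiples of $1/K$, obtaining $\sigma'$ with weights $w'$.

Each node is visited at most once. Thus the processes of $\sigma$ and $\sigma'$ can be coupled to agree, except for an extra quit of probability at most $3m/K$. This holds for the true and for the empirical process. Each quantity in the lemma is the mean of a $[0,1]$-valued function of the path, so its estimation error changes by at most $6m/K\le2\eta$.

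Rounding down only decreases visit probabilities, so $w'_e\le\hat z_\sigma(x)\sigma_e\le2p$. For $n_e>\beta$ we have $1/n_e=b_e/\beta$. Hence
$$\frac\lambda8\sum_{e:\,n_e>\beta}\frac{(w'_e)^2}{n_e}\le\frac\lambda8\cdot\frac{2p}\beta\sum_{e=(x,a)}\hat z_\sigma(x)\sigma_eb_e=\frac{\hat U_\sigma}4 .$$
The other two terms of (4) are at most $3\eta$ and $9L\eta$. The total error is at most $\hat U_\sigma/4+14L\eta$. ∎

### A.3 The Proof of Theorem 1

We prove two lemmas first. Lemma 3 shows that exploration makes every admissible policy unlikely to escape. Lemma 4 shows that some admissible policy nearly reproduces $z^\circ$. Put $\zeta=27L\eta$.

**Lemma 3 (Exploration).** *With probability at least $1-2\delta$, the count vector $n$ selected in the matching step has the following property. Every admissible $\sigma$ has $\hat U_\sigma\le2\zeta$, and each of its three errors in Lemma 2 is at most $\zeta$.*

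*Proof.* Let $b^k$ be the escape probabilities for $n^k$, and let $U_k$ be the true escape probability of $\sigma^k$ under $n^k$. Define
$$\xi_k=\min\Big\{1,\sum_{e\text{ played in exploration episode }k}b^k_e\Big\}.$$
The stopped process can be generated by tossing independent escape coins along this episode. It escapes only if one of these coins succeeds. Thus $U_k\le\mathbb E[\xi_k\mid\mathcal F_{k-1}]$, where $\mathcal F_{k-1}$ is the observed history.

A pair is played at most once per episode, and each play increases its count. Therefore
$$\sum_k\xi_k\le mA\Big(1+\sum_{j=1}^{K}\frac\beta j\Big)\le3\beta mAL .$$
Any $\xi\in[0,1]$ satisfies $\mathbb Ee^{-\xi}\le e^{-\mathbb E\xi/2}$. Apply this conditionally and use Markov's inequality. With probability at least $1-\delta$,
$$\sum_kU_k\le2\sum_k\xi_k+2\log(1/\delta)\le8\beta mAL .$$
Hence $U_k\le24L\eta$ for some $k$.

On the event of Lemma 2, this index has $\hat U_k\le\frac43(24+14)L\eta\le51L\eta$. The selected index has no larger value, and that value is a maximum over $\mathcal Y_n$. Every admissible $\sigma$ gives a point $y_{x,a}=\hat z_\sigma(x)\sigma_{x,a}$ of $\mathcal Y_n$, so $\hat U_\sigma\le51L\eta\le2\zeta$. Lemma 2 then bounds its errors by $(51/4+14)L\eta\le\zeta$. ∎

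**Lemma 4 (The Reference Policy Survives the Capacity).** *On the event of Lemma 3, some admissible $\bar\sigma$ satisfies $D(z^\circ,\hat z_{\bar\sigma})\le5H\zeta$.*

*Proof.* The vector $y_{x,a}=d^\circ(x,a)$ satisfies
$$\sum_ay_{x,a}=z^\circ(x),\qquad \bar\omega_0+\sum_ey_e\bar\omega_e=z^\circ .$$
By Carathéodory's theorem, these equations have a nonnegative solution $y^\circ$ with at most $2m$ nonzero entries. Put $\sigma^\circ_{x,a}=y^\circ_{x,a}/z^\circ(x)$, with $0/0=0$. If escapes are switched off, induction on time shows that the true process of $\sigma^\circ$ has occupancy $z^\circ$ and almost surely does not quit.

Define $\bar\sigma$ forward in time by
$$\bar\sigma_{x,a}=\sigma^\circ_{x,a}\min\{1,\ 2p/\hat z_{\bar\sigma}(x)\},$$
where the minimum is $1$ if the denominator vanishes. This is well defined because $\hat z_{\bar\sigma}(x)$ depends only on earlier nodes. The policy $\bar\sigma$ is admissible.

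Its true process follows the unstopped process of $\sigma^\circ$ until it quits or escapes. Hence
$$z_{\bar\sigma}\le z^\circ,\qquad D(z^\circ,z_{\bar\sigma})\le H(U_{\bar\sigma}+Q_{\bar\sigma}).\tag{5}$$

Consider a node $x$ with $\sum_a\bar\sigma_{x,a}<1$. Either $z^\circ(x)=0$, or $\hat z_{\bar\sigma}(x)>2p\ge2z^\circ(x)$. In both cases $\hat z_{\bar\sigma}(x)\ge2z_{\bar\sigma}(x)$. Multiplying by $1-\sum_a\bar\sigma_{x,a}$ and summing gives $\hat Q_{\bar\sigma}\ge2Q_{\bar\sigma}$. By Lemma 3,
$$Q_{\bar\sigma}\le\hat Q_{\bar\sigma}-Q_{\bar\sigma}\le\zeta .$$
The same lemma gives $U_{\bar\sigma}\le3\zeta$ and $D(z_{\bar\sigma},\hat z_{\bar\sigma})\le H\zeta$. Combining these bounds with (5) proves the claim. ∎

Now let $\sigma$ be the partial policy found in the matching step. It is admissible, and it fits the target at least as well as $\bar\sigma$. Since $z^{\hat\pi}\ge z_\sigma$,
$$\begin{aligned}
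D(z^\circ,z^{\hat\pi})&\le D(z^\circ,\tilde z)+D(\tilde z,\hat z_\sigma)+D(\hat z_\sigma,z_\sigma)\\
&\le D(z^\circ,\tilde z)+D(\tilde z,\hat z_{\bar\sigma})+H\zeta\\
&\le D(z^\circ,\tilde z)+D(\tilde z,z^\circ)+6H\zeta .
\end{aligned}$$
The last line equals $\|\tilde z-z^\circ\|_1+162LH\eta$. The event of Lemma 3 does not involve $\tilde z$, so the bound holds for all targets. ∎

### A.4 The Proof of Theorem 2

Since $\mathrm{Gap}\le H$, we may assume $N\ge2$. A site with $d^*(u)>p$ is absent from the training set with probability at most $e^{-L}\le\delta/m$. So with probability at least $1-\delta$, Assumption 1 holds with $\pi^\circ=\pi^*$. Condition on such a training set.

The target $\tilde z$ is an average of $\lfloor N/2\rfloor$ independent vectors with mean $z^\circ$. Each is nonzero with probability at most $mp\le2SHL/N$. By (2), with probability at least $1-\delta$,
$$\|\tilde z-z^\circ\|_1\le CL\,SH^{3/2}/N .$$

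In Lemma 1, the middle term vanishes. The last term is at most $mp$, since $\hat\pi$ agrees with the expert on frozen sites. We bound the first term both by $Hmp$ and by Theorem 1 or (1). This gives
$$\mathrm{Gap}(\hat\pi)\le mp+CL\frac{SH^{3/2}}N+CHm\min\big\{p,\ L\sqrt{pA/K}\big\}.$$
Substituting $m=SH$ and $p\le2L/N$ proves the theorem. ∎

### A.5 The Proof of Theorem 3

We may assume $N\ge\max\{3,S\}$, since otherwise the bound exceeds $H$ for a suitable $C$. The main task is to verify Assumption 1.

**Counts.** A binomial variable $Y$ with mean $M$ satisfies $\mathbb Ee^{Y}\le e^{2M}$ and $\mathbb Ee^{-Y}\le e^{-M/2}$. Put $M_u=N'd^*(u)$. With probability at least $1-2\delta$, the visit counts of every site $u$ in the first two sets lie in $[M_u/2-L,\ 2M_u+L]$.

On this event, every node has $M_u\le6002L$. Every frozen site has $c_u/3\le M_u\le3c_u$, so
$$M_u\ge1000L,\qquad k_u\ge c_u/16\ge M_u/48 .\tag{6}$$
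The second set visits a frozen site at least $c_u/6-L\ge k_u$ times.

Condition on a first set whose counts lie in the stated intervals. Generate the actions of the second set from independent lists $a_{u,1},a_{u,2},\dots\sim\pi^*(\cdot\mid u)$, using the $j$-th element at the $j$-th visit to $u$. Let $\pi^\circ$ play uniformly from $a_{u,1},\dots,a_{u,k_u}$ at each frozen site, and follow $\pi^*$ at nodes. On the event above, $\pi^\circ$ is faithful.

**The occupancy of $\pi^\circ$.** Fix a site $u'$. For an earlier site $u$, let $h(u,a)$ be the probability that the expert reaches $u'$ after playing $a$ at $u$. Let $h(u)$ be its mean under $\pi^*(\cdot\mid u)$. Telescoping $h$ along an episode of $\pi^\circ$ gives
$$d^\circ(u')-d^*(u')=\sum_{u}\frac{d^\circ(u)}{k_u}\sum_{j=1}^{k_u}\big(h(u,a_{u,j})-h(u)\big),\tag{7}$$
where $u$ ranges over frozen sites earlier than $u'$.

Replace $d^\circ(u)$ on the right by $\min\{d^\circ(u),2d^*(u)\}$, and reveal the lists in time order. The result is a martingale. By (6), its increments are bounded by $96/N'$, and its conditional variances sum to at most
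$$\frac{192}{N'}\sum_ud^*(u)\operatorname{Var}_{a\sim\pi^*(\cdot\mid u)}h(u,a)\le\frac{192\,d^*(u')}{N'} .$$
For the last inequality, consider the Doob martingale of the indicator that the expert visits $u'$. The sum over $u$ is part of its total variance, which is at most $d^*(u')$.

By Bernstein's inequality, with probability at least $1-\delta$, the truncated sum for every $u'$ has absolute value at most
$$20\sqrt{d^*(u')L/N'}+96L/N' .\tag{8}$$
For frozen $u'$, (6) shows that (8) is at most $d^*(u')$. By induction on time, the truncation never changes a term of (7). Thus (8) bounds $|d^\circ(u')-d^*(u')|$ at every site.

At nodes this gives $d^\circ(x)\le8000L/N'$, which verifies Assumption 1. Summing (8) by Cauchy–Schwarz gives
$$\|d^\circ-d^*\|_1\le CLH\sqrt{S/N}.\tag{9}$$

**Actions.** Apply Hoeffding's inequality to each subset of $\mathcal A$. With probability at least $1-\delta$, every frozen site has
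$$\mathrm{TV}\big(\pi^*(\cdot\mid u),\pi^\circ(\cdot\mid u)\big)\le\sqrt{AL/k_u}.$$
By (6), the last term in Lemma 1 is then at most
$$mp+\sum_u\sqrt{48AL\,d^*(u)/N'}\le CLH\sqrt{SA/N}.\tag{10}$$

**The target.** Suppose $pK\ge9A$, so that $1/K_0\le p\le CL/N$. We have
$$\tilde z-z^\circ=(\tilde d-d^*)+(d^*-d^\circ)-(\tilde f-f).$$
Apply (2) with $\nu=1$ to the first and last terms, and (9) to the middle one. With probability at least $1-2\delta$, we get $\|\tilde z-z^\circ\|_1\le CLH\sqrt{S/N}$.

Theorem 1 now applies. If $pK<9A$, we use (1) instead. Together with $D(z^\circ,z^{\hat\pi})\le Hmp$, either case gives
$$D(z^\circ,z^{\hat\pi})\le CLH\sqrt{S/N}+CL^{3/2}\,\mathcal I(N,K).$$
Insert this bound, (9) and (10) into Lemma 1. The failure probabilities sum to at most $8\delta$. ∎

### A.6 The Proof of Theorem 4

In each part we draw the instance at random and bound the error below by a multiple of a variable $W\in[0,1]$. Such a variable satisfies $\mathbb P(W\ge w/2)\ge w/2$ whenever $\mathbb EW\ge w$. It therefore suffices to show $\mathbb EW\ge1/100$, and then fix an instance by averaging.

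Parts (a) and (b) share a construction. Put $T=\lfloor H/2\rfloor\ge H/3$ and $q=1/(2N)$. There is one waiting state and there are $R<S$ rare states.

The initial distribution gives probability $q$ to each rare state and the rest to the waiting state. At time $t<T$, the waiting state moves to each rare state with probability $q/(1-tRq)$, whatever the action, and otherwise stays. From time $T$ on it is absorbing. Rare states lead to absorbing states specified below. These probabilities are valid because $RTq\le1/4$.

Under every policy, each of the $RT$ rare sites with $t\le T$ is visited with probability exactly $q$. An episode visits at most one of them. A given rare site is absent from the demonstrations with probability $(1-q)^N\ge1/2$. Away from the rare sites, the expert plays action $1$.

**Part (a).** Take $R=S-3$, with a good and a bad absorbing state. The reward is $1$ at the good state and $0$ elsewhere. Let
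$$\Delta=\tfrac14\min\{1,\sqrt{AN/K}\}.$$
For each rare site $x$, draw $\theta_x$ independently and uniformly from $\mathcal A$. Action $\theta_x$ leads to the good state with probability $1/2+\Delta$, and every other action does so with probability $1/2$. The remaining probability goes to the bad state. The expert plays $\theta_x$, which is optimal.

Let $\hat\pi(a\mid x)$ be the probability that the output plays $a$, given that it reaches $x$. This is determined by the output alone, since the dynamics before $x$ do not involve $\theta$. At least $H/2$ steps remain after $x$. Hence
$$J_r(\pi^*)-J_r(\hat\pi)\ge\frac{RTq\Delta H}2\,W,\qquad W=\frac1{RT}\sum_x\big(1-\hat\pi(\theta_x\mid x)\big).$$
The coefficient of $W$ is at least $c\,\mathcal I(N,K)$.

We bound each summand by the change of measure of Auer et al. (2002). Fix $x$ and the other coordinates of $\theta$. Condition on $x$ being absent from the demonstrations. Neither the probability of this event nor the conditional law of the demonstrations depends on $\theta_x$.

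Let $\mathbb P_a$ be the conditional law of the experiment when $\theta_x=a$. Let $\mathbb P_0$ be the law when all actions at $x$ succeed with probability $1/2$. If $n_a$ counts the learner's plays of $a$ at $x$, then $\sum_a\mathbb E_0n_a=Kq$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)=-\tfrac12\log(1-4\Delta^2)\,\mathbb E_0n_a\le4\Delta^2\,\mathbb E_0n_a .$$
By the inequalities of Pinsker and Jensen,
$$\frac1A\sum_a\mathbb E_a\hat\pi(a\mid x)\le\frac1A+\Delta\sqrt{\frac{2Kq}A}\le\frac34 .$$
The conditioning event has probability at least $1/2$, so $\mathbb EW\ge1/8$.

**Part (b).** Take $R=\lfloor(S-1)/3\rfloor\ge S/6$. Each rare state $j$ has its own two absorbing states. Action $1$ leads to the first and every other action leads to the second. Any remaining states are unreachable. The expert's action at each rare site is drawn independently and uniformly from $\{1,2\}$, and then held fixed.

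At every time after $T$, let $qY_j$ and $q\hat Y_j$ be the occupancies of the first absorbing state of $j$ under the expert and the output. The second has occupancies $q(T-Y_j)$ and $q(T-\hat Y_j)$. Therefore
$$\mathrm{Gap}(\hat\pi)\ge\frac{Hq}2\sum_j|Y_j-\hat Y_j|\ge\frac{HqR\sqrt T}2\,W,\qquad W=\frac1R\sum_j\min\Big\{1,\frac{|Y_j-\hat Y_j|}{\sqrt T}\Big\}.$$
The coefficient of $W$ is at least $cSH^{3/2}/N$.

Condition on everything the learner sees and on its own randomness. Let $\nu_j$ be the number of rare sites of $j$ that are absent from the demonstrations. The dynamics do not depend on the expert. So $Y_j-\hat Y_j$ is a constant plus $Z/2$, where $Z$ is a sum of $\nu_j$ independent uniform signs.

Since $\mathbb EZ^2=\nu_j$ and $\mathbb EZ^4\le3\nu_j^2$, the Paley–Zygmund inequality gives $\mathbb P(|Z|\ge\sqrt{\nu_j}/2)\ge3/16$. By symmetry, $|Y_j-\hat Y_j|\ge\sqrt{\nu_j}/4$ with conditional probability at least $3/32$. Finally, $\sqrt{\nu_j/T}\ge\nu_j/T$ and $\mathbb E\nu_j\ge T/2$. Thus $\mathbb EW\ge3/256$.

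**Part (c).** Let the states be independent and uniform at all times, whatever the actions. Form $A'=\lfloor A/2\rfloor$ disjoint couples of actions, and put $\Delta=\frac14\min\{1,\sqrt{SA'/N}\}$. For each site and couple, draw an independent uniform sign $\theta$. The expert plays the two actions with probabilities $(1\pm\theta\Delta)/(2A')$.

Guess each sign by comparing the output's occupancies of the two actions, breaking ties arbitrarily. Let $W$ be the fraction of wrong guesses. A wrong guess contributes at least $\Delta/(SA')$ to the $\ell_1$ distance between the occupancies on $\mathcal U\times\mathcal A$. This distance is twice the gap, so $\mathrm{Gap}(\hat\pi)\ge H\Delta W/2$.

Two experts that differ in one sign give laws of the demonstrations with divergence
$$\frac N{SA'}\,\Delta\log\frac{1+\Delta}{1-\Delta}\le\frac{3N\Delta^2}{SA'}\le\frac3{16}.$$
The episodes carry no further information about the signs. By Pinsker's inequality, each guess is wrong with probability at least $1/4$. Hence $\mathbb EW\ge1/4$. ∎

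### A.7 The Proof of Corollary 1

Sufficiency follows by substitution in Theorem 2.

For necessity, note that a learner with fewer than $SH$ demonstrations can be run on $SH$ demonstrations by discarding some. Theorem 4(b) then gives a gap of order $\sqrt H$. So accuracy $\varepsilon\le c\sqrt H$ requires $N\ge SH$ when $c$ is small enough.

Parts (a) and (b) now require $\mathcal I(N,K)\lesssim\varepsilon$ and $SH^{3/2}/N\lesssim\varepsilon$. The first of these means that $SH^2/N\lesssim\varepsilon$ or $SH^2\sqrt{A/(NK)}\lesssim\varepsilon$. Rearranging gives the stated conditions. ∎
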